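\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kc}{\K^\circ}
\newcommand{\Ks}{\K^*}
\newcommand{\Ksc}{(\Ks)^\circ}
\newcommand{\T}{\mathrm{T}}

\title{The limits of barrier-based dual certificates\\ of cone membership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Papp and Varga certify membership in a proper cone $\K\subset\R^N$ using
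the matrix $H(y)+g(y)g(y)^\T$, where $g$ and $H$ are the gradient and Hessian of
a $\nu$-logarithmically homogeneous self-concordant barrier for $\Ks$. We ask
how large a neighborhood of $-g(y)$ is guaranteed to be certified if both the
barrier and the nonnegative coefficient of the rank-one term may be chosen
freely. On explicit polyhedral cones, the guaranteed Dikin radius is
$O(\sqrt{\nu}/N^{3/2})$ for every barrier, even if the coefficient varies with
$y$. This order is sharp. On a second explicit family, for every barrier and
every constant coefficient, the guaranteed relative tolerance in the order of
$\K$ is $O(\ln^2 N/N^2)$, however large $\nu$ is. This is sharp up to the
logarithmic factor. The reason is that on these cones the gradient map of every
such barrier has nearly quadratic distortion in the Thompson metrics. In
contrast, at every interior point of every proper cone, a positive definite
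matrix built from John's ellipsoid attains tolerance $1/(2N+1)$, which is
optimal in the worst case up to a factor $2+o(1)$. We do not claim that this
matrix is efficiently computable.
\end{abstract}

\section{Introduction}

Let $\K\subset\R^N$ be a proper convex cone with dual cone $\Ks$, and let $M$ be
a symmetric positive definite matrix with $M\Ks\subseteq\K$. The relation
$M^{-1}b\in\Ks$ then proves that $b\in\K$. Lee, Papp and Varga \cite{LPV} obtain
such matrices from a logarithmically homogeneous self-concordant barrier $f$ for
$\Ks$ with parameter $\nu$ (a $\nu$-LHSCB). If $g$ and $H$ are its gradient and
Hessian, then
\[ B(y)=H(y)+g(y)g(y)^\T \]
maps $\Ks$ into $\K$ for each $y\in\Ksc$, and $y$ is called a
\emph{B-certificate} of the vectors in $B(y)\Ks$. For hyperbolic barriers the
rank-one term can be dropped, which gives \emph{H-certificates}.

These certificates can be computed numerically because $y$ certifies a whole
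neighborhood of $-g(y)$. For H-certificates this neighborhood contains the Dikin
ellipsoid of radius $1$, but for B-certificates the known radius is only
$1/(2(\nu+1))$ \cite[Theorems 4.1 and 4.2]{LPV}. Two ingredients could be
changed in the hope of doing better: the barrier, and the coefficient $c$ in
$H(y)+c\,g(y)g(y)^\T$. We show that in the worst case neither change gains
much, and that a gain of almost a factor $N$ is available from matrices that do
not come from a barrier.

Our first result concerns the guaranteed Dikin radius $r$. Multiplying the
barrier by a constant changes $r$ without changing the certificates, so the
meaningful quantity is $r/\sqrt\nu$. B-certificates with $\nu=N$ achieve
$r/\sqrt\nu=\Omega(N^{-3/2})$ on every cone. In Section~\ref{sec:Dikin} we give
polyhedral cones, of dimensions $N=2^{J+2}-1$, on which
\[ r/\sqrt{\nu}=O(N^{-3/2}) \]
for every LHSCB and every valid coefficient $c(y)\geq0$, which may depend
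arbitrarily on $y$ (Theorem~\ref{thm:Dikin}).

The Dikin radius is measured in a norm that the barrier itself supplies. Our
main result uses a measure that depends only on the cone. A certificate has
\emph{tolerance} at least $q$ at $b$ if it certifies every vector between
$(1-q)b$ and $(1+q)b$ in the order of $\K$. B-certificates with $\nu=N$ have
tolerance at least $1/(N(N+1))$ at $b=-g(y)$. In Section~\ref{sec:tolerance} we
give, for every odd $N\geq5$, a cone on which the tolerance guaranteed at
$-g(y)$ is
\[ q=O(\ln^2N/N^{2}) \]
for every LHSCB, of any parameter, and every valid constant coefficient $c\geq0$
(Theorem~\ref{thm:tolerance}). We deduce this from a geometric statement: on
this cone, the Lipschitz constants of the map $y\mapsto-g(y)$ and of its inverse,
in the Thompson metrics, have product $\Omega(N^2/\ln^2N)$
(Theorem~\ref{thm:distortion}). Every cone has a barrier for which this product
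is at most $N^2$. Both families consist of hyperbolicity cones, so the bounds
also limit H-certificates.

In Section~\ref{sec:John} we allow all symmetric positive definite matrices. The
best worst-case tolerance then lies between $1/(2N+1)$ and $1/(N-1)$
(Theorem~\ref{thm:John}). Thus, up to logarithms, one factor $N$ in the tolerance
of B-certificates is due to the geometry of the cone, and the other to the use
of a barrier Hessian.

\paragraph{Relation to prior work.}
Dual certificates were introduced for weighted sums of squares by Davis and
Papp, who proved the Dikin radius $1$ in that setting
\cite[Theorem 2.4]{DavisPapp}. The inclusion $H(y)\Ks\subseteq\K$ for hyperbolic
barriers is due to G\"uler \cite{Guler}, and the inclusion $B(y)\Ks\subseteq\K$
also appears in Nesterov and Tun\c{c}el \cite[Remark 2]{NT}. The closest negative
result that we know of is \cite[Example 2.2]{LPV}, where the rank-one term is
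shown to be needed for two particular barriers. N\'emeth \cite{Nemeth} minimizes
the Euclidean condition number of a positive definite matrix that maps a cone
into its dual. Hildebrand \cite{HildebrandDist} gives sharp comparisons between
Hilbert distances and the Riemannian distances induced by barriers. We are not
aware of earlier published bounds on the size of dual certificates that hold for
all barriers on a given cone.

Three classical ideas enter the proofs. Lemma~\ref{lem:signs} is the usual
martingale obstruction to uniform convexity on a cube (compare \cite{Pisier}).
Section~\ref{sec:tolerance} averages over large subsets of a solvable
automorphism group. Section~\ref{sec:John} uses the optimality condition of John
\cite{John} and of Kiefer and Wolfowitz \cite{KW}.

\paragraph{Background: barriers and local norms.}
A $\nu$-LHSCB for $\Ks$ is a $C^3$ function $f:\Ksc\to\R$ with positive definite
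Hessian that tends to infinity at the boundary and satisfies
$|D^3f(y)[h,h,h]|\leq2(D^2f(y)[h,h])^{3/2}$ and $f(ty)=f(y)-\nu\ln t$. We write
\[ b_y\defeq-g(y),\qquad \|h\|_y\defeq\sqrt{h^\T H(y)h},\qquad
\|\omega\|_y^*\defeq\sqrt{\omega^\T H(y)^{-1}\omega}. \]
The first three facts below can be found in \cite{NN} and \cite[Section 1]{NT},
and the last in \cite{HildebrandCan,Fox,BE}.

\begin{proposition}\label{prop:facts}
Let $f$ be a $\nu$-LHSCB for $\Ks$ and let $y\in\Ksc$.
\begin{enumerate}
\item We have $H(y)y=b_y$ and $b_y^\T y=\nu$. The map $y\mapsto b_y$ is a
bijection from $\Ksc$ onto $\Kc$. Its inverse is the negative gradient of a
$\nu$-LHSCB $f_*$ for $\K$, whose Hessian at $b_y$ is $H(y)^{-1}$.
\item If $\|h\|_y<1$, then $y+h\in\Ksc$. If $\|\omega\|_y^*<1$, then
$b_y+\omega\in\Kc$.
\item We have $\|u\|_y\leq b_y^\T u$ for $u\in\Ks$, and
$\|s\|_y^*\leq y^\T s$ for $s\in\K$.
\item Every proper cone in $\R^N$ has an $N$-LHSCB.
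\end{enumerate}
\end{proposition}

For $y\in\Ksc$ and $b\in\Kc$ we also use the \emph{order norms}
\[ |h|_y\defeq\min\{\lambda\geq0\mid\lambda y\pm h\in\Ks\},\qquad
|\omega|_b\defeq\min\{\lambda\geq0\mid\lambda b\pm\omega\in\K\}. \]
These are the Finsler norms of the Thompson metrics of the two cones
\cite{Nussbaum}. Items 2 and 3 of Proposition~\ref{prop:facts} give
\begin{equation}\label{eq:norms}
|h|_y\leq\|h\|_y\leq\nu|h|_y,\qquad
|\omega|_{b_y}\leq\|\omega\|_y^*\leq\nu|\omega|_{b_y}.
\end{equation}

\section{Certification schemes and the neighborhoods they cover}

\begin{definition}
A symmetric positive definite matrix $M$ is \emph{valid} if $M\Ks\subseteq\K$.
It \emph{certifies} the vectors in $M\Ks$. Its \emph{tolerance} $q(M,b)$ at
$b\in\Kc$ is the largest $q\geq0$ such that $M$ certifies $b+\omega$ whenever
$|\omega|_b\leq q$, and is $0$ if $M$ does not certify $b$.
\end{definition}

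\begin{definition}
A \emph{barrier scheme} $(f,c)$ for $\K$ consists of a $\nu$-LHSCB $f$ for $\Ks$
and a function $c:\Ksc\to[0,\infty)$ such that
\[ B_c(y)\defeq H(y)+c(y)\,b_yb_y^\T \]
is valid for every $y$. Its \emph{tolerance} is
$q(f,c)\defeq\inf_y q(B_c(y),b_y)$. Its \emph{Dikin radius} $r(f,c)$ is the
largest $r\geq0$ such that, for every $y$, the matrix $B_c(y)$ certifies
$b_y+\omega$ whenever $\|\omega\|_y^*<r$. We set
$\kappa(y)\defeq1+\nu c(y)$.
\end{definition}

By \cite[Theorem 2.1]{LPV}, $(f,1)$ is a barrier scheme for every LHSCB $f$.

\begin{lemma}\label{lem:scheme}
Let $(f,c)$ be a barrier scheme, let $r=r(f,c)$, and let $y\in\Ksc$.
\begin{enumerate}
\item If $c$ is constant, then $r\geq1/\kappa$ and $q(f,c)\geq1/(\nu\kappa)$.
\item If $u\in\Ks$ and $y-u\in\Ks$, then $\|u\|_y^2\leq\kappa(y)\,b_y^\T u$.
\item We have $r\leq\sqrt\nu$. If $y+d\notin\Ksc$ and $\|d\|_y\leq\sqrt\nu/2$,
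then $\kappa(y)\,r\leq2\|d\|_y$.
\end{enumerate}
\end{lemma}
\begin{proof}
We suppress the argument $y$ of $H$, $B_c$, $c$ and $\kappa$. Every vector can be
written as $\beta y+h$ with $b_y^\T h=0$, and then
\begin{equation}\label{eq:split}
\|\beta y+h\|_y^2=\nu\beta^2+\|h\|_y^2,\qquad
B_c(\beta y+h)=H(\kappa\beta y+h).
\end{equation}

For the first claim, write $H^{-1}\omega=\beta y+h$ in this way. Then
$\kappa B_c^{-1}(b_y+\omega)=y+(\beta y+\kappa h)$, and
$\|\beta y+\kappa h\|_y\leq\kappa\|\omega\|_y^*$. Hence $r\geq1/\kappa$, and the
bound on the tolerance follows from \eqref{eq:norms}.

The second claim follows from validity:
\[ 0\leq u^\T B_c(y-u)=\kappa\,b_y^\T u-\|u\|_y^2-c\,(b_y^\T u)^2. \]

If $r>\sqrt\nu=\|b_y\|_y^*$, then a negative multiple of $b_y$ is certified,
which contradicts validity. Finally, write $y+d=\beta y+h$. By \eqref{eq:split},
$\beta\geq1/2$ and $\|h\|_y\leq\|d\|_y$. For $\omega=Hh/(\beta\kappa)$ we have
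$B_c^{-1}(b_y+\omega)=(y+d)/(\beta\kappa)\notin\Ksc$, so $b_y+\omega$ is not
interior to the certified cone. Therefore
$r\leq\|\omega\|_y^*\leq2\|d\|_y/\kappa$.
\end{proof}

Taking $c=1$ and $\nu=N$, we see that every proper cone in $\R^N$ has a scheme of
B-certificates with
\begin{equation}\label{eq:baseline}
\frac{r(f,1)}{\sqrt\nu}\geq\frac{1}{(N+1)\sqrt N}
\qquad\text{and}\qquad q(f,1)\geq\frac1{N(N+1)}.
\end{equation}
These are the two guarantees that we shall show to be optimal or nearly so.

\section{A descent lemma for norm cones}\label{sec:descent}

Both negative results rest on one mechanism. If the second claim of
Lemma~\ref{lem:scheme} holds with a small $\kappa$, then a large $\ell_1$-block
lets us move much closer to the boundary while the barrier gradient grows only
by a factor $4$. We begin with an averaging identity.

\begin{lemma}\label{lem:signs}
For each $k\geq1$ there is a random pair $(i,p)\in\{1,\dots,k\}\times[-1,1]^k$
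such that every $C^2$ function $\psi$ on $[-1,1]^k$ satisfies
\[ \E\,\frac{\partial^2\psi}{\partial p_i^2}(p)
=\frac2k\Big(2^{-k}\sum_{s\in\{-1,1\}^k}\psi(s)-\psi(0)\Big). \]
\end{lemma}
\begin{proof}
Choose $i$ uniformly. Given $i$, choose the coordinates of $p$ independently:
$p_1,\dots,p_{i-1}$ are uniform signs, $p_i$ has density $1-|s|$ on $[-1,1]$, and
the rest are zero. Apply the identity
$\int_{-1}^1(1-|s|)\chi''(s)\,ds=\chi(1)+\chi(-1)-2\chi(0)$ in the $i$th
coordinate. The sum over $i$ telescopes.
\end{proof}

Let $k\geq1$ and $m\geq0$, let $\|\cdot\|$ be any norm on a possibly empty block
of variables $\bar z$, and consider the cone
\[ \C=\{(t,\bar z,z,x)\mid z\in\R^k,\ x\in\R^m,\
t\geq\|\bar z\|+\|z\|_1+\|x\|_\infty\}. \]
Let $\varphi:\C^\circ\to\R$ be a $C^2$ function with positive definite Hessian
that tends to infinity at the boundary and has $-\nabla\varphi\in\C^*$
everywhere. For $y=(t,\bar z,z,x)\in\C^\circ$, define the \emph{slack} and the
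\emph{slope}
\[ \delta(y)\defeq t-\|\bar z\|-\|z\|_1-\|x\|_\infty,\qquad
w(y)\defeq-\partial_t\varphi(y). \]
The slope is positive, since $\varphi$ is nonincreasing and strictly convex
in $t$.

\begin{lemma}[Descent Lemma]\label{lem:descent}
Suppose that a function $\lambda:\C^\circ\to(0,\infty)$ satisfies
\begin{equation}\label{eq:hyp}
u^\T\nabla^2\varphi(y)u\leq-\lambda(y)\nabla\varphi(y)^\T u
\quad\text{whenever } y\in\C^\circ,\ u\in\C,\ y-u\in\C.
\end{equation}
Let $y=(t,\bar z,0,0)\in\C^\circ$ have slack $\delta$ and slope $w$. Then there
is a point $y^+=(t^+,\bar z,z^+,x^+)\in\C^\circ$ with
\[ \|z^+\|_1\leq7\delta,\qquad w(y^+)=4w,\qquad
\delta(y^+)\leq\frac{224\,\lambda(y^+)}{k}\,\delta. \]
If $m\geq1$, the point can be chosen so that, in addition, some vector $d$
satisfies
\[ y^++d\notin\C^\circ\quad\text{and}\quad
d^\T\nabla^2\varphi(y^+)d\leq\frac{1372\,\delta w}{m}. \]
\end{lemma}
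\begin{proof}
On the set $\tau>\|z\|_1+\|x\|_\infty$, define
\[ \psi(\tau,z,x)\defeq
\frac{\varphi(\|\bar z\|+\delta\tau,\bar z,\delta z,\delta x)-\varphi(y)}
{\delta w}. \]
At $(1,0,0)$ this function vanishes, its $\tau$-derivative is $-1$, and its
negative gradient lies in the dual of its domain. By convexity,
\[ \psi(\tau,z,x)\geq1-\tau-\|z\|_1-\|x\|_\infty\geq1-2\tau. \]
Also, $\psi(2,0,x)\leq0$ for $\|x\|_\infty\leq1$, because $\varphi$ does not
increase along directions in $\C$.

For $(p,x)\in[-1,1]^k\times[-1,1]^m$, let
\[ \Psi(p,x)\defeq\min_{\tau,z}\,\{\psi(\tau,z,x)+4\tau-p^\T z\}. \]
The objective is strictly convex, tends to infinity at the boundary, is at least
$1+\tau$, and is at most $8$ at $(\tau,z)=(2,0)$. Thus the minimizer exists, is
unique, and has $\tau\leq7$, and we have $1\leq\Psi\leq8$. At the minimizer,
$\partial_\tau\psi=-4$ and $\nabla_z\psi=p$. By the implicit function theorem,
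$\Psi$ is $C^2$. If $P$ denotes the Hessian of $\psi$ with respect to $(\tau,z)$
at the minimizer, then
\[ -\frac{\partial^2\Psi}{\partial p_i^2}=(P^{-1})_{z_iz_i},\qquad
\frac{\partial^2\Psi}{\partial x_j^2}
=\min\{d_0^\T\nabla^2\psi\,d_0\mid d_0=(d_\tau,d_z,e_j)\}. \]
Both quantities are positive. Draw $(i,p)$ and $(j,x)$ independently as in
Lemma~\ref{lem:signs}. Since $\Psi$ oscillates by at most $7$,
\[ \E\Big[-k\,\frac{\partial^2\Psi}{\partial p_i^2}
+m\,\frac{\partial^2\Psi}{\partial x_j^2}\Big]\leq28, \]
where the second term is omitted if $m=0$. Fix an outcome for which the
expression in brackets is at most $28$, and let $y^+$ be the point of $\C^\circ$
corresponding to its minimizer $(\tau,z,x)$. Then $w(y^+)=4w$ and
$\|z^+\|_1\leq7\delta$.

Put $\varepsilon=\tau-\|z\|_1-\|x\|_\infty=\delta(y^+)/\delta$. Let
$u=(1,\pm e_i,0)$, with the sign chosen so that
$-\nabla\psi^\T u=4-|p_i|$. By the Cauchy--Schwarz inequality,
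$1\leq(P^{-1})_{z_iz_i}\,u^\T\nabla^2\psi\,u$, so
$u^\T\nabla^2\psi\,u\geq k/28$. Both $\varepsilon u/2$ and
$(\tau,z,x)-\varepsilon u/2$ lie in the closure of the domain of $\psi$. Hence
\eqref{eq:hyp} gives
\[ \frac{\varepsilon^2}{4}\cdot\frac{k}{28}
\leq\lambda(y^+)\cdot\frac\varepsilon2\cdot4, \]
which is the bound on the slack.

If $m\geq1$, there is a $d_0=(d_\tau,d_z,e_j)$ with
$d_0^\T\nabla^2\psi\,d_0\leq28/m$. The points $(\tau,z,x)\pm7d_0$ cannot both
lie in the domain of $\psi$, for otherwise $2\tau>|x_j+7|+|x_j-7|\geq14$.
Returning to the original variables gives $d$, since $49\cdot28=1372$.
\end{proof}

\section{The optimal Dikin radius}\label{sec:Dikin}

For $n=2^J$, define a polyhedral cone of dimension $N=4n-1$ by
\begin{equation}\label{eq:polycone}
\Ks=\Big\{(t,z_0,x_0,\dots,z_J,x_J)\ \Big|\ z_j,x_j\in\R^{2^j},\
t\geq\sum_{j=0}^J\big(\|z_j\|_1+\|x_j\|_\infty\big)\Big\}.
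\end{equation}
If the Dikin radius is large, each $\ell_\infty$-block forces $\kappa$ to be
small. The accompanying $\ell_1$-block then reduces the product of slack and
slope, which forces $\kappa$ to be smaller still at the next block.

\begin{theorem}\label{thm:Dikin}
Let $\Ks$ be the cone \eqref{eq:polycone}. Every barrier scheme $(f,c)$ for $\K$
satisfies
\[ r(f,c)\leq6\cdot10^5\,\frac{\sqrt\nu}{n^{3/2}}. \]
\end{theorem}
\begin{proof}
Suppose that $r=r(f,c)$ is larger. Since $r\leq\sqrt\nu$, we have
$n^{3/2}>6\cdot10^5$, and so $n>4\cdot1372$. By Lemma~\ref{lem:scheme}, the
hypothesis \eqref{eq:hyp} holds for $\varphi=f$ and $\lambda=\kappa$.

Call $y\in\Ksc$ a \emph{point of level $j$} if its blocks
$z_0,x_0,\dots,z_j,x_j$ vanish and $\delta(y)w(y)\leq\nu\,8^j/n^3$. The point
$(1,0,\dots,0)$ has slack $1$ and slope $\nu$, so it has level $J$.

Given a point $y$ of level $j\geq0$, apply Lemma~\ref{lem:descent} to the blocks
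$z_j$ and $x_j$, with $k=m=2^j$. The resulting vector $d$ satisfies
\[ \|d\|_{y^+}^2\leq\frac{1372\,\nu\,4^j}{n^3}\leq\frac{1372\,\nu}{n}
\leq\frac\nu4. \]
The third claim of Lemma~\ref{lem:scheme} now yields
\begin{equation}\label{eq:kappasmall}
1\leq\kappa(y^+)\leq\frac{2\|d\|_{y^+}}{r}
<\frac{75\cdot2^j}{6\cdot10^5}=\frac{2^j}{8000}.
\end{equation}
In particular $j\geq1$. Moreover,
\[ \delta(y^+)w(y^+)\leq\frac{896\,\kappa(y^+)}{2^j}\,\delta(y)w(y)
\leq\frac{\delta(y)w(y)}{8}, \]
so $y^+$ has level $j-1$. By induction there is a point of level $0$, which
contradicts \eqref{eq:kappasmall}.
\end{proof}

By \eqref{eq:baseline}, the order $N^{-3/2}$ is sharp. If $\nu=O(N)$, the theorem
gives $r(f,c)=O(1/\nu)$. For such barriers, the radius in
\cite[Theorem 4.2]{LPV} can therefore be improved by at most a constant factor on
these cones, even if the smallest valid coefficient is used at every point.

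\section{Relative tolerance and the distortion of the gradient map}
\label{sec:tolerance}

For $n\geq1$, consider the cone of dimension $N=2n+3$ given by
\begin{equation}\label{eq:cone}
\begin{split}
\Ks=\{(\sigma,t,v,z,x)\in\R^3\times\R^n\times\R^n\mid{}&
\sigma\geq\|x\|_\infty,\ t\geq\|z\|_1,\\ &2\sigma(t-\|z\|_1)\geq v^2\}.
\end{split}
\end{equation}
It is cut out by finitely many linear and second-order cone constraints, so it is
a hyperbolicity cone. The cone
$\Q\defeq\{a\in\R^3\mid a_1,a_2\geq0,\ 2a_1a_2\geq a_3^2\}$ is self-dual.
Writing $t=\tau+\|z\|_1$ and minimizing a linear functional over $x$ and $z$, we
find
\begin{equation}\label{eq:dualcone}
\K=\{(\mu,w,\xi,p,s)\mid\mu\geq\|s\|_1,\ w\geq\|p\|_\infty,\
2(\mu-\|s\|_1)w\geq\xi^2\}.
\end{equation}
Thus $\K$ and $\Ks$ differ only by a permutation of the coordinates.

\begin{theorem}\label{thm:tolerance}
Let $\K$ be the cone \eqref{eq:dualcone}. Every barrier scheme $(f,c)$ for $\K$
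with constant $c$ satisfies
\[ q(f,c)\leq10^{14}\,\frac{\log_2^2(8n^2)}{n^2}. \]
\end{theorem}

The proof occupies the rest of this section.

\subsection{From tolerance to distortion}

For an LHSCB on any proper cone $\Ks$, define
\[ L\defeq\sup_{y,\ h\neq0}\frac{|H(y)h|_{b_y}}{|h|_y},\qquad
L_*\defeq\sup_{y,\ \omega\neq0}\frac{|H(y)^{-1}\omega|_y}{|\omega|_{b_y}}. \]
These are the Lipschitz constants of $y\mapsto b_y$ and of its inverse in the
Thompson metrics. Both lie in $[1,\nu]$, by $H(y)y=b_y$ and \eqref{eq:norms}.
They do not change when $f$ is multiplied by a positive constant or composed
with a linear automorphism of $\Ks$, and they are interchanged when $f$ is
replaced by $f_*$.

\begin{lemma}\label{lem:distortion}
If $N\geq2$, every barrier scheme with constant $c$ satisfies
$q(f,c)\leq6/(LL_*)$.
\end{lemma}
\begin{proof}
Write $q=q(f,c)$, which is positive by Lemma~\ref{lem:scheme}, and $b=b_y$. If
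$|h|_y\leq1$, validity gives $\kappa b\pm B_ch\in\K$, so $|B_ch|_b\leq\kappa$.
Since $Hh=B_ch-c(b^\T h)b$ and $|b^\T h|\leq\nu$, we obtain $L\leq2\kappa$.

If $|\omega|_b\leq1$, then
$B_c^{-1}(b\pm q\omega)=y/\kappa\pm qB_c^{-1}\omega\in\Ks$, so
\begin{equation}\label{eq:Binv}
|B_c^{-1}\omega|_y\leq\frac1{\kappa q}.
\end{equation}
Since $H^{-1}=B_c^{-1}+(c/\kappa)yy^\T$ and $|y^\T\omega|\leq\nu$, we obtain
$L_*\leq1+1/(\kappa q)$.

It remains to prove $\kappa q\leq2$, for then $L_*\leq3/(\kappa q)$. Take a
nonzero boundary point $b_0$ of $\K$ and a point $b_1\in\Kc$. For $s\geq0$, let
$\omega=e^{-s}b_1$ and define $y=y(s)$ by $b_y=b_0+\omega$. Then
$|\omega|_{b_y}\leq1$, and $y'(s)=H^{-1}\omega$ differs from $B_c^{-1}\omega$ by
a multiple of $y$. By \eqref{eq:Binv},
\[ \frac{d}{ds}\ln\frac{y^\T b_1}{y^\T b_0}\leq\frac2{\kappa q}. \]
On the other hand, $b_y-\omega\notin\Kc$ implies
$y^\T\omega\geq\|\omega\|_y^*\geq1$, and we have $0<y^\T b_0\leq\nu$. The ratio
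is therefore at least $e^s/\nu$. Letting $s\to\infty$ gives $\kappa q\leq2$.
\end{proof}

Theorem~\ref{thm:tolerance} follows from this lemma and the next theorem, which
makes no reference to certificates.

\begin{theorem}\label{thm:distortion}
Every LHSCB for the cone \eqref{eq:cone} satisfies
\begin{equation}\label{eq:minL}
n\leq4\cdot10^6\,\min\{L,L_*\}\,\log_2(8LL_*).
\end{equation}
Consequently, $LL_*\geq n^2/\big(16\cdot10^{12}\log_2^2(8n^2)\big)$.
\end{theorem}

The idea is as follows. If $L$ is small, repeated descent produces points $y$
that are very close to the curved part of the boundary, although $b_y$ is still
of moderate size. At such points the order interval around $y$ is extremely thin
in the tangential direction, while on average the order interval around $b_y$ is
not. This forces $L_*$ to be large.

\subsection{Pointwise inequalities}

From now on we divide $f$ by $\nu$, so that $f(\lambda y)=f(y)-\ln\lambda$. We
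shall not use self-concordance again in this section. Let $\D$ be the projection
of $\Ks$ onto the variables $(\sigma,t,v,z)$, and define
\[ F(\sigma,t,v,z)\defeq\min_x f(\sigma,t,v,z,x)\qquad\text{on }\D^\circ. \]
The minimizer is unique. The function $F$ is $C^2$, tends to infinity at the
boundary, and has the same homogeneity as $f$. Its Hessian form is the minimum of
the form of $H$ over the $x$-component, so it is positive definite. At the
minimizer $y$ we have $b_y=(-\nabla F,0)\in\Kc$. In particular, $F$ does not
increase along directions in $\D$.

\begin{lemma}\label{lem:pointwise}
At a point $(1,t,0,z)\in\D^\circ$, put $\varepsilon=t-\|z\|_1$ and
\[ (\mu,w,\xi,p)=-\nabla F,\qquad A=F_{vv},\qquad
S=F_{vv}-F_{vt}^2/F_{tt}. \]
Then $\mu$, $w$ and $S$ are positive, and
\begin{gather}
\mu+\varepsilon w\leq1,\qquad\xi^2\leq2\mu w,\label{eq:P0}\\
\sqrt\varepsilon\,A\leq L\sqrt{\mu w},\label{eq:P1}\\
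\sqrt{2\mu w}\leq|\xi|+L_*\sqrt{2\varepsilon}\,S.\label{eq:P2}
\end{gather}
Moreover, the function $(t,z)\mapsto F(1,t,0,z)$ satisfies \eqref{eq:hyp} on the
cone $\{t\geq\|z\|_1\}$, with $\lambda=L$.
\end{lemma}
\begin{proof}
Let $y=(1,t,0,z,x)$ be the minimizer and let $b=b_y=(\mu,w,\xi,p,0)$. The
inequalities \eqref{eq:P0} follow from $b^\T y=1$ and \eqref{eq:dualcone}. We use
the following observation twice:
\begin{equation}\label{eq:Q}
a\pm h\in\Q\quad\Longrightarrow\quad|h_3|\leq\sqrt{2a_1a_2}.
\end{equation}
Indeed, $2|h_3|\leq\sum_\pm\sqrt{2(a_1\pm h_1)(a_2\pm h_2)}\leq2\sqrt{2a_1a_2}$
by the Cauchy--Schwarz inequality.

For $h=\sqrt{2\varepsilon}\,e_v$ we have $y\pm h\in\Ks$, so $Lb\pm Hh\in\K$. The
first three coordinates of any vector in $\K$ lie in $\Q$. Hence \eqref{eq:Q}
gives $\sqrt{2\varepsilon}\,H_{vv}\leq L\sqrt{2\mu w}$. As $A\leq H_{vv}$, this
proves \eqref{eq:P1}.

Next, let $\rho=\sqrt{2\mu w}-|\xi|\geq0$. Then $b\pm\rho e_v\in\K$, so
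$L_*y\pm\rho H^{-1}e_v\in\Ks$. Let $\zeta$ be a sign vector with
$\zeta^\T z=\|z\|_1$. The linear map
$(\sigma',t',v',z',x')\mapsto(\sigma',t'-\zeta^\T z',v')$ sends $\Ks$ into $\Q$
and sends $y$ to $(1,\varepsilon,0)$. Hence \eqref{eq:Q} gives
$\rho\,(H^{-1})_{vv}\leq L_*\sqrt{2\varepsilon}$. Since
$1/(H^{-1})_{vv}=\min\{h^\T Hh\mid h_v=1\}\leq S$, this proves \eqref{eq:P2}.

Finally, suppose that $(u_t,u_z)$ and $(t,z)-(u_t,u_z)$ lie in the $\ell_1$-norm
cone, and let $u=(0,u_t,0,u_z,0)$. Then $u\in\Ks$ and $|u|_y\leq1$. Pairing
$Lb-Hu\in\K$ with $u$ gives $u^\T Hu\leq L\,b^\T u$, which implies the last
claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:distortion}}

It suffices to prove \eqref{eq:minL} with $L$ in place of the minimum. The same
bound applied to $f_*$, which is a barrier for a coordinate permutation of $\Ks$,
then gives it for $L_*$. Multiplying the two bounds proves the last claim of the
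theorem when $LL_*\leq n^2$, and otherwise that claim is trivial.

For $\alpha,\theta\in\R$, the map
\[ \Gamma_{\alpha,\theta}(\sigma,t,v,z,x)\defeq
\big(e^\alpha\sigma,\ t+\theta e^{\alpha/2}v+\tfrac12\theta^2e^\alpha\sigma,\
e^{\alpha/2}v+\theta e^\alpha\sigma,\ z,\ e^\alpha x\big) \]
multiplies $2\sigma(t-\|z\|_1)-v^2$ by $e^\alpha$ and is an automorphism of
$\Ks$. Thus Lemma~\ref{lem:pointwise} applies to $f\circ\Gamma_{\alpha,\theta}$.
We regard the resulting quantities $\mu,w,\xi,A,S$ as functions of
$(\alpha,\theta,t,z)$. With
\[ G(\alpha,\theta,t,z)\defeq
F\big(e^\alpha,\ t+\tfrac12\theta^2e^\alpha,\ \theta e^\alpha,\ z\big), \]
the chain rule gives
\begin{equation}\label{eq:chain}
\begin{gathered}
G_\alpha=-\mu,\qquad G_t=-w,\qquad G_\theta=-e^{\alpha/2}\xi,\\
G_{\theta\theta}=e^\alpha(A-w),\qquad
G_{\theta\theta}-G_{\theta t}^2/G_{tt}=e^\alpha(S-w).
\end{gathered}
\end{equation}
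Let $\E$ denote the average over $(\alpha,\theta)$ uniformly distributed in
$[0,T]^2$. We shall let $T\to\infty$ with $n$ and $f$ fixed, and $o(1)$ refers to
this limit. Set
\[ k=\lceil224\cdot4^7L\rceil,\qquad j=\lfloor n/k\rfloor,\qquad X=4^j. \]
Our goal is the inequality $X\leq16L^2L_*$.

\smallskip\noindent\emph{Step 1: the average of $\mu$ at $(t,z)=(1,0)$.}
Here $\varepsilon=1$, $\mu+w=1$ and $|\xi|\leq1$. Integrating
$e^{-\alpha}G_{\theta\theta}$ in $\theta$ gives $|\E(A-w)|\leq2/T$. By
\eqref{eq:P1}, we have $1-\E\mu-2/T\leq\E A\leq L\sqrt{\E\mu}$. Since also
$\E\mu\leq L\sqrt{\E\mu}$, we conclude that
\begin{equation}\label{eq:mu0}
\E\,\mu(\alpha,\theta,1,0)\geq\frac1{4L^2}-o(1).
\end{equation}

\smallskip\noindent\emph{Step 2: descent for the averaged barrier.}
The function $\varphi(t,z)=\E\,G(\alpha,\theta,t,z)$ is an average over a compact
set. It is therefore $C^2$ on $\{t>\|z\|_1\}$, has positive definite Hessian,
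tends to infinity at the boundary, and has its negative gradient in the dual
cone. It satisfies \eqref{eq:hyp} with $\lambda=L$, because that inequality is
linear in the function.

Start from $(1,0)$, where the slope is at most $1$, and apply
Lemma~\ref{lem:descent} with $m=0$ to $j$ disjoint blocks of $k$ coordinates in
turn. Each step multiplies the slope by $4$ and the slack by at most $4^{-7}$. We
arrive at a point $(t,z)$ with $\|z\|_1\leq8$, slack at most $X^{-7}$, and slope
at most $X$.

Fix this $z$. It depends on $T$, but all the bounds below are uniform in it. We
write $G(\varepsilon)$, $w(\varepsilon)$ and $\xi(\varepsilon)$ for the values at
$t=\|z\|_1+\varepsilon$, and set
\[ \delta=X^{-7},\qquad\eta=X^{-3},\qquad\Omega=X^5. \]
Since $w(\varepsilon)$ is strictly decreasing in $\varepsilon$,
\begin{equation}\label{eq:wavg}
\E\,w(\delta)\leq X.
\end{equation}

\smallskip\noindent\emph{Step 3: the surface on which $w=\Omega$.}
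Define
\[ \Psi(\alpha,\theta)\defeq\min_{\varepsilon>0}\,
\{G(\varepsilon)+\Omega\varepsilon\}. \]
We have $G(\varepsilon)\to\infty$ as $\varepsilon\to0$, and
$w(\varepsilon)\leq1/\varepsilon$ by \eqref{eq:P0}. So there is a unique
minimizer $\hat\varepsilon$, and it satisfies $w(\hat\varepsilon)=\Omega$ and
$\hat\varepsilon\leq1/\Omega\leq\eta$. Hats will denote values at
$\hat\varepsilon$. By the implicit function theorem and \eqref{eq:chain}, $\Psi$
is $C^2$ and
\begin{equation}\label{eq:Psi}
\Psi_\alpha=-\hat\mu,\qquad\Psi_\theta=-e^{\alpha/2}\hat\xi,\qquad
\Psi_{\theta\theta}=e^\alpha(\hat S-\Omega).
\end{equation}

Let $\Delta=\Psi-G(\eta)$. As $G$ is decreasing and convex in $\varepsilon$,
\[ 0\leq\Delta\leq G(\delta)-G(\eta)+\Omega\delta
\leq\eta\,w(\delta)+\Omega\delta. \]
Hence $\Delta\leq X^4+1$ everywhere, and $\E\Delta\leq2X^{-2}$ by
\eqref{eq:wavg}.

We now estimate the averages of $\hat\mu$, $\hat S$ and $\hat\xi^2$. Let $y_0$
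and $y_\eta$ be the arguments of $F$ in $G(\alpha,\theta,1,0)$ and in $G(\eta)$.
Since $\|z\|_1\leq8$ and $\eta\leq1$, both $y_\eta-\eta y_0$ and $17y_0-y_\eta$
lie in $\D$. Monotonicity and homogeneity give
$|G(\eta)-G(\alpha,\theta,1,0)|\leq\ln(17/\eta)$. Therefore
$\Psi-G(\alpha,\theta,1,0)$ is bounded independently of $T$. Integrating its
$\alpha$-derivative and using \eqref{eq:mu0}, we obtain
\begin{equation}\label{eq:muhat}
\E\hat\mu\geq\frac1{4L^2}-o(1).
\end{equation}

By \eqref{eq:P0}, $|e^{-\alpha}\Psi_\theta|\leq|\hat\xi|\leq\sqrt{2\Omega}$ for
$\alpha\geq0$. Integrating $e^{-\alpha}\Psi_{\theta\theta}$ in $\theta$ thus
gives
\begin{equation}\label{eq:Shat}
\E\hat S=\Omega+o(1).
\end{equation}

Finally, integrate by parts in $\theta$. The boundary terms are $o(1)$ because
$\Delta$ and $e^{-\alpha}\Psi_\theta$ are bounded. Since $\Delta\geq0$ and
$\hat S\geq0$,
\[ \E\big[\hat\xi\,(\hat\xi-\xi(\eta))\big]
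=\E\big[e^{-\alpha}\Psi_\theta\Delta_\theta\big]
=\E\big[\Delta\,(\Omega-\hat S)\big]+o(1)\leq2X^3+o(1). \]
We have $\hat\xi\,(\hat\xi-\xi(\eta))\geq(\hat\xi^2-\xi(\eta)^2)/2$, and
$\xi(\eta)^2\leq2/\eta=2X^3$ by \eqref{eq:P0}. It follows that
\begin{equation}\label{eq:xihat}
\E\hat\xi^2\leq6X^3+o(1).
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
If $w(\delta)\leq\Omega$, then $\hat\varepsilon\leq\delta$, and \eqref{eq:P2}
gives
\[ \hat\mu\leq\sqrt{\hat\mu}\leq\frac{|\hat\xi|}{\sqrt{2\Omega}}
+L_*\sqrt{\frac\delta\Omega}\,\hat S. \]
By \eqref{eq:wavg} and Markov's inequality, the event $w(\delta)>\Omega$ has
probability at most $X^{-4}$, and on it we use $\hat\mu\leq1$. Averaging,
substituting \eqref{eq:muhat}--\eqref{eq:xihat}, and letting $T\to\infty$, we
get
\[ \frac1{4L^2}\leq\frac{\sqrt3}{X}+\frac{L_*}{X}+\frac1{X^4}
\leq\frac{4L_*}{X}. \]
Thus $4^j\leq16L^2L_*$, and so $j+1\leq\log_2(8LL_*)$. Since $n<(j+1)k$ and
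$k\leq4\cdot10^6L$, the proof is complete. \qed

\section{Certificates from John's ellipsoid}\label{sec:John}

We now show that the quadratic loss in Theorem~\ref{thm:tolerance} is not forced
by the cone. The matrix in the next theorem has the same form as $B(y)$, but the
barrier Hessian is replaced by the matrix of an extremal ellipsoid.

\begin{theorem}\label{thm:John}
Let $N\geq2$.
\begin{enumerate}
\item For every proper cone $\K\subset\R^N$ and every $b\in\Kc$, there is a valid
matrix $M$ with $q(M,b)\geq1/(2N+1)$.
\item If $\K=\{(t,z)\in\R\times\R^{N-1}\mid t\geq\|z\|_1\}$ and $b=(1,0)$, then
every valid matrix $M$ has $q(M,b)\leq1/(N-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, let $Z=\{\ell\in\Ks\mid b^\T\ell=1\}$. This set is compact
and spans $\R^N$. Choose $W$ to maximize the determinant among the matrices
\[ W=\sum_i\gamma_i\ell_i\ell_i^\T,\qquad
\ell_i\in Z,\quad\gamma_i\geq0,\quad\sum_i\gamma_i=N. \]
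For $\ell\in Z$, the derivative of $\ln\det$ at $W$ in the direction
$N\ell\ell^\T-W$ is nonpositive, so $\ell^\T W^{-1}\ell\leq1$. Let
\[ M\defeq W^{-1}+bb^\T. \]
By the Cauchy--Schwarz inequality, $\ell^\T M\ell'\geq0$ for all
$\ell,\ell'\in Z$, so $M$ is valid. Since $Wb=\sum_i\gamma_i\ell_i$ and
$b^\T Wb=N$, the Sherman--Morrison formula gives
\[ M^{-1}(b+\omega)=\sum_i\gamma_i\Big(\frac1{N+1}+\ell_i^\T\omega
-\frac1{N+1}\sum_j\gamma_j\ell_j^\T\omega\Big)\ell_i. \]
If $|\omega|_b\leq q$, then $|\ell_i^\T\omega|\leq q$ for every $i$, and each
expression in parentheses is at least $(1-(2N+1)q)/(N+1)$. For $q=1/(2N+1)$ the
sum therefore lies in $\Ks$.

For the second claim, index the coordinates from $0$. We may assume that
$q=q(M,b)>0$, and validity implies $q\leq1$. Scale $M$ so that $V=M^{-1}$ has
$V_{00}=1$. Then $y=Vb=(1,y_1,\dots,y_{N-1})$ lies in $\Ks$, so $|y_i|\leq1$.
Let $u=(1,s)\in\Ks$, where the $s_i$ are independent random signs with means
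$y_i$. From $Mu\in\K$ we get $u^\T Mu\leq2(Mu)_0$. Taking expectations and using
$My=b$ gives
\begin{equation}\label{eq:trace}
\sum_{i=1}^{N-1}M_{ii}(1-y_i^2)\leq1.
\end{equation}
Fix $i\geq1$. After reflecting the $i$th coordinate if necessary, we have
$y_i\geq0$. As $|e_i|_b=1$, the vector $V(b+qe_i)$ lies in $\Ks$, so
$y_i+qV_{ii}\leq1+qy_i$. Hence
\[ q\,(V_{ii}-y_i^2)\leq(1-y_i)(1+qy_i)\leq1-y_i^2. \]
For $h=e_i-y_ie_0$, the Cauchy--Schwarz inequality gives
$1=(e_i^\T h)^2\leq M_{ii}\,h^\T Vh=M_{ii}(V_{ii}-y_i^2)$. Every term in
\eqref{eq:trace} is thus at least $q$, which proves the claim.
\end{proof}

\section{Discussion}

In the worst case, the B-certificates of \cite{LPV}, used with a barrier of
parameter $N$, have the best possible normalized Dikin radius among all barrier
schemes, up to a constant factor. Among schemes with a constant coefficient, they
have the best possible tolerance up to a factor $O(\ln^2N)$. On the cone
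\eqref{eq:dualcone}, the matrices of Theorem~\ref{thm:John} improve on the
tolerance of every such scheme by a factor $\Omega(N/\ln^2N)$.

Theorems~\ref{thm:Dikin} and~\ref{thm:tolerance} are asymptotic statements. Their
constants are large, and we have not tried to optimize them. They bound the
neighborhood of $-g(y)$ that $y$ is guaranteed to certify, uniformly in $y$. They
are not lower bounds on the cost of finding a certificate for a given vector.
They also do not apply to the quadratic test $\|b+g(y)\|_y^*<1$, which proves
$b\in\K$ by Proposition~\ref{prop:facts} and which, by \eqref{eq:norms}, accepts
every relative perturbation of $-g(y)$ smaller than $1/\nu$.
Theorem~\ref{thm:John} is an existence result: constructing $W$ and checking its
optimality may be hard for a general cone.

We do not know whether the logarithmic factor in Theorem~\ref{thm:tolerance} is
needed, or whether that theorem extends to coefficients that vary with $y$, as
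Theorem~\ref{thm:Dikin} does. Nonsymmetric certificate matrices are not covered
by any of our upper bounds.

\begin{thebibliography}{99}

\bibitem{BE} S.~Bubeck and R.~Eldan, \emph{The entropic barrier: a simple and
optimal universal self-concordant barrier}, arXiv:1412.1587.

\bibitem{DavisPapp} M.~M. Davis and D.~Papp, \emph{Dual certificates and
efficient rational sum-of-squares decompositions for polynomial optimization
over compact sets}, SIAM J. Optim., 32 (2022); arXiv:2105.11369.

\bibitem{Fox} D.~J.~F. Fox, \emph{A Schwarz lemma for K\"ahler affine metrics and
the canonical potential of a proper convex cone}, Ann. Mat. Pura Appl., 194
(2015), pp.~1--42.

\bibitem{Guler} O.~G\"uler, \emph{Hyperbolic polynomials and interior point
methods for convex programming}, Math. Oper. Res., 22 (1997), pp.~350--377.

\bibitem{HildebrandCan} R.~Hildebrand, \emph{Canonical barriers on convex cones},
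Math. Oper. Res., 39 (2014), pp.~841--850.

\bibitem{HildebrandDist} R.~Hildebrand, \emph{Optimal inequalities between
distances in convex projective domains}, arXiv:2005.05867.

\bibitem{John} F.~John, \emph{Extremum problems with inequalities as subsidiary
conditions}, in Studies and Essays Presented to R.~Courant on his 60th Birthday,
Interscience, 1948, pp.~187--204.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz, \emph{The equivalence of two extremum
problems}, Canad. J. Math., 12 (1960), pp.~363--366.

\bibitem{LPV} J.~Lee, D.~Papp, and A.~Varga, \emph{Dual certificates of primal
cone membership}, arXiv preprint, June 2025.

\bibitem{Nemeth} S.~Z. N\'emeth, \emph{Characterizations of subdual cones via
scalar monotonicity and applications to complementarity problems},
arXiv:2608.21005.

\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial
Algorithms in Convex Programming}, SIAM, 1994.

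\bibitem{NT} Yu.~Nesterov and L.~Tun\c{c}el, \emph{Local superlinear convergence
of polynomial-time interior-point methods for hyperbolic cone optimization
problems}, arXiv:1412.1857.

\bibitem{Nussbaum} R.~D. Nussbaum, \emph{Finsler structures for the part metric
and Hilbert's projective metric and applications to ordinary differential
equations}, Differential Integral Equations, 7 (1994), pp.~1649--1707.

\bibitem{Pisier} G.~Pisier, \emph{Martingales with values in uniformly convex
spaces}, Israel J. Math., 20 (1975), pp.~326--350.

\end{thebibliography}

\end{document}
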